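# On the Optimal Convergence Factor of Block Overrelaxation for Symmetric Systems Described by Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric block linear systems whose blocks are known to satisfy finitely many linear matrix inequalities, such as blockwise spectral bounds. For every bounded class of nonsingular matrices of this kind and every periodic schedule for visiting the block rows, we determine the optimal worst-case convergence factor $\rho_*$ per sweep. It is the feasibility threshold of a semidefinite program whose size is independent of the block sizes. For each $r\in(\rho_*,1)$, the dual program yields a stationary multistep overrelaxation method with factor $r$. When the block sizes are unrestricted, no deterministic or randomized algorithm that forms block products on the same schedule has a factor below $\rho_*$. We evaluate $\rho_*$ in closed form for double saddle-point systems whose leading block is accessed by exact solves, and for cyclic sweeps on positive definite systems with identity diagonal blocks. We also find it for any sparsity graph and schedule, given a bound below one on the Jacobi spectral radius. This extends Young's optimal factor beyond consistent orderings.

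**Key words.** iterative methods, successive overrelaxation, double saddle-point systems, semidefinite programming, lower bounds.

**AMS subject classifications.** 65F10, 65Y20, 90C22.

## 1. Introduction

Our subject is the real symmetric block system

$$Kw=b,\qquad K=(K_{ij})_{i,j=1}^N,\quad K_{ij}\in\mathbb R^{n_i\times n_j}.\tag{1.1}$$

A motivating case arises by eliminating $x$ from the double saddle-point system

$$\begin{pmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\g\\h\end{pmatrix},\tag{1.2}$$

with $A$ and $D$ symmetric positive definite (SPD) and $B$ of full row rank. Extending a method of Bai, Parlett and Wang [1], Huang, Dai, Orban and Saunders [10] solve (1.2) by generalized successive overrelaxation (GSOR), with one parameter for each block. They prove convergence from blockwise spectral estimates, point out that full three-by-three block matrices are hard to analyze, and leave the choice of parameters open.

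Behind that choice lies a broader question. Given estimates on the blocks and an order for processing them, how fast can any method converge, and which method does so? We answer this for any number of blocks and any periodic order, provided the estimates are linear matrix inequalities (LMIs) that force $K$ to be bounded and nonsingular. We construct a number $\rho_*<1$ such that the best worst-case relative error after $k$ sweeps, over all algorithms and uniformly in the block sizes, lies between $\rho_*^{k+1}$ and $c_rr^k$ for every $r\in(\rho_*,1)$. The upper bound is achieved by overrelaxation with scalar extrapolation and momentum terms.

Exact factors are classical for Chebyshev iteration and for SOR on consistently ordered matrices [19, 20]. Without consistent ordering, SOR on Stieltjes matrices with Young's parameter $\omega_b$ has a factor between $\omega_b-1$ and $\sqrt{\omega_b-1}$ [19]. For general SPD matrices, Oswald and Zhou [15] bound the rate of SOR, and Sun and Ye [18] find the worst-case order of complexity of Gauss–Seidel. These results concern particular methods.

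Lower bounds for general deterministic matrix-vector algorithms are due to Nemirovsky [14]. Randomized algorithms are treated by Chewi et al. [2] and by Dereziński, Epperly and Meyer [4], up to constant factors in the iteration count. Bounds of matching order for saddle-point problems are given in [12, 16]. Such bounds do not identify the convergence factor, so they cannot distinguish, for example, Chebyshev iteration from optimal SOR.

Semidefinite programming has been used to synthesize stationary first-order methods [11, 13, 17]. The closest ideas to ours are those of Drori and Taylor, who turn dual multipliers into fixed-step methods [6] and obtain exact finite-horizon complexity for smooth strongly convex minimization [7]. We use a duality of this type in which block structure and update order enter through a band pattern, and one finite program governs all horizons. To our knowledge, the resulting minimax theorem and the three formulas derived from it are new.

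Section 2 defines the classes, the schedules and the method. Section 3 proves convergence, and section 4 proves optimality. Closed forms are derived in section 5, and section 6 concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean or spectral, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\mathbf 1$ is the vector of ones. We write $X\succeq0$ for positive semidefinite and $X\succ0$ for positive definite matrices. A section of an infinite matrix is a finite principal submatrix. Direct sums of block matrices are taken block by block. Arithmetic is exact.

## 2. The multistep generalized successive overrelaxation (MGSOR) method

Fix labels $\iota(1),\dots,\iota(\ell)\in\{1,\dots,N\}$ and real symmetric $\ell\times\ell$ matrices $\phi,\psi$. For a matrix $Z$ with $N\times N$ blocks and a conforming block diagonal matrix $\Gamma$, put

$$\Lambda(\Gamma,Z)=\big(\phi_{\alpha\alpha'}Z_{\iota(\alpha)\iota(\alpha')}+\psi_{\alpha\alpha'}\Gamma_{\iota(\alpha)\iota(\alpha')}\big)_{\alpha,\alpha'=1}^{\ell}.$$

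Let $\mathcal K$ consist of all real symmetric $K$, with any block sizes $n_i\ge1$, such that

$$\Lambda(I,K)\succeq0.\tag{2.1}$$

Several inequalities can be stacked diagonally into one. Thus (2.1) can express spectral bounds on principal block submatrices, norm bounds on blocks, strengthened Cauchy–Schwarz inequalities, and the conditions $K_{ii}=I$ or $K_{ij}=0$. Both SPD and quasi-definite classes are included.

**Assumption 2.1.** The class $\mathcal K$ is nonempty, and its members are nonsingular and satisfy $\|K\|\le L$ for a common $L$.

This assumption holds throughout. We include $LI\pm K\succeq0$ in (2.1), which does not change $\mathcal K$. Then $L\Gamma+Z$ and $L\Gamma-Z$ are diagonal blocks of $\Lambda(\Gamma,Z)$. Condition (2.1) is preserved by direct sums. For $X=\operatorname{diag}(X_i)$ with possibly rectangular $X_i$, we also have

$$\Lambda(X^T\Gamma X,X^TZX)=\widetilde X^T\Lambda(\Gamma,Z)\widetilde X,\qquad \widetilde X=\operatorname{diag}(X_{\iota(\alpha)}).\tag{2.2}$$

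A *schedule* is a sequence of sets $J_t\subseteq\{1,\dots,N\}$, $t\in\mathbb Z$, with $J_{t+T}=J_t$, in which every block occurs. The block rows in $J_t$ are processed simultaneously at stage $t$, and $T$ stages form a *sweep*. The Jacobi schedule has $T=1$. The cyclic schedule has $T=N$ and $J_t=\{t\}$ for $1\le t\le N$. Multicolor orders, symmetric sweeps and fixed numbers of inner iterations are also schedules.

A *visit* is a pair $a=(i_a,t_a)$ with $i_a\in J_{t_a}$. It belongs to sweep $k_a=\lceil t_a/T\rceil$. We denote the previous and next visits to the same block by $a^-$ and $a^+$, the shifted visit $(i_a,t_a+T)$ by $a+T$, and the number of visits per sweep by $m$.

**Algorithm 2.1 (the MGSOR method).** Choose scalars $\omega_a,\gamma_{aa'},\eta_{aa'}$ that are unchanged when all visits are shifted by $T$. Set $w=0$. For $t=1,2,\dots$:

1. For each visit $a=(i,t)$, compute
$$\tilde w_j=w_j+\sum_{i_{a'}=j}\gamma_{aa'}\Delta_{a'}\qquad(j=1,\dots,N),$$
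$$\Delta_a=\omega_a\Big(b_i-\sum_jK_{ij}\tilde w_j\Big)+\sum_{i_{a'}=i}\eta_{aa'}\Delta_{a'},$$
where $a'$ ranges over visits with $1\le t_{a'}<t$.
2. For each visit $a=(i,t)$, replace $w_i$ by $w_i+\Delta_a$.

A visit to block $i$ uses one product with each $K_{ij}$. For the cyclic schedule with $K_{ii}=I$ and $\gamma=\eta=0$, this is SOR with one parameter per block. Remark 3.1 shows that, for our parameters, the sums require only a fixed number of stored vectors.

## 3. Convergence analysis for MGSOR

We begin with two standard facts.

**Lemma 3.1** (Fejér–Riesz [5]). *A Hermitian matrix trigonometric polynomial of degree $n$ that is positive semidefinite on $|\zeta|=1$ equals $F(\zeta)^*F(\zeta)$ there, for a square matrix polynomial $F$ of degree at most $n$.*

**Lemma 3.2.** *A subspace of real symmetric matrices that contains no nonzero positive semidefinite matrix is orthogonal to some SPD matrix.*

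Lemma 3.2 follows by strictly separating the subspace from the positive semidefinite matrices of trace one.

The schedule enters through one relation. Write $a'\prec a$ if $t_{a'}<t_{a^-}$, and call two visits *adjacent* if neither precedes the other in this sense. Each visit $a$ is adjacent to itself and to $a^\pm$. Adjacent visits satisfy $|t_a-t_{a'}|\le T$, and hence $|k_a-k_{a'}|\le1$.

**Definition 3.3.** For $0<r<1$, an *$r$-chain* is a real symmetric matrix $H$ and a real sequence $v\ne0$, indexed by a shift-invariant set of visits, such that:

- $H_{a+T,a'+T}=H_{aa'}$, and $H_{aa'}=0$ unless $a$ and $a'$ are adjacent;
- every section of $H$, partitioned according to $i_a$, satisfies (2.1), with empty blocks allowed;
- $Hv=0$ and $v_{a+T}=rv_a$.

We set $\rho_*=\sup\{r\in(0,1):\text{an $r$-chain exists}\}$, with $\rho_*=0$ if there is none.

To compute $\rho_*$, take three $m\times m$ unknowns: a diagonal $\Gamma$, a symmetric $Z_0$ coupling a sweep to itself, and $Z_1$ coupling sweep $k+1$ (rows) to sweep $k$ (columns). Call them *admissible* if the entries of $Z_0,Z_1$ at nonadjacent pairs vanish. Put $Z(\zeta)=Z_0+\zeta Z_1+\zeta^{-1}Z_1^T$. For fixed $r$, consider the following semidefinite feasibility problem in admissible $(\Gamma,Z_0,Z_1)$ and symmetric $X$:

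$$\operatorname{tr}\Gamma=1,\qquad Z(1/r)\mathbf 1=0,\qquad
\mathcal M:=\begin{pmatrix}X&\Lambda(0,Z_1)^T\\ \Lambda(0,Z_1)&\Lambda(\Gamma,Z_0)-X\end{pmatrix}\succeq0.\tag{3.1}$$

**Lemma 3.4.** *An $r$-chain exists if and only if (3.1) is feasible. Moreover, $\rho_*<1$.*

*Proof.* Some $X$ gives $\mathcal M\succeq0$ if and only if

$$\Lambda(\Gamma,Z(\zeta))\succeq0\qquad(|\zeta|=1).\tag{3.2}$$

In one direction, compress $\mathcal M$ by the block column $(\zeta I;I)$. In the other, factor (3.2) as $(F_0+\zeta F_1)^*(F_0+\zeta F_1)$ and take $X=\operatorname{Re}(F_1^*F_1)$.

Extend $\Gamma$ and $Z$ periodically to all visits. Then (3.2) says exactly that every section of the block Toeplitz matrix $\Lambda(\Gamma,Z)$ is positive semidefinite. The equation $Z(1/r)\mathbf 1=0$ says that $Z$ annihilates the sequence $(r^{k_a})$.

Given a chain, extend it by zero and let $E=\operatorname{diag}(r^{-k_a}v_a)$, which is periodic. By (2.2), $\Gamma=E^2$ and $Z=EHE$ solve (3.1) after scaling.

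Conversely, suppose (3.1) holds. From $L\Gamma\pm Z\succeq0$ we get $\Gamma\succeq0$, and row $a$ of $Z$ vanishes whenever $\Gamma_{aa}=0$. On the support of $\Gamma$, the matrix $H=\Gamma^{-1/2}Z\Gamma^{-1/2}$ and the sequence $v_a=r^{k_a}\Gamma_{aa}^{1/2}$ form a chain.

The same inequalities bound the feasible $(\Gamma,Z_0,Z_1)$ uniformly in $r$. If $\rho_*=1$, a limit satisfies $\operatorname{tr}\Gamma=1$, $Z(1)\mathbf 1=0$ and $\Lambda(\Gamma,Z(1))\succeq0$. On the support of $\Gamma$, the matrix $\Gamma^{-1/2}Z(1)\Gamma^{-1/2}$ is then singular and satisfies (2.1). Its direct sum with a member of $\mathcal K$ contradicts Assumption 2.1. ∎

**Lemma 3.5.** *If (3.1) is infeasible, there are real $Y_0,Y_1$ and $\hat q\in\mathbb R^m$ such that, for all admissible $(\Gamma,Z_0,Z_1)$,*

$$\begin{pmatrix}Y_0&Y_1^T\\Y_1&Y_0\end{pmatrix}\succ0,\qquad
\langle Y_0,\Lambda(\Gamma,Z_0)\rangle+2\langle Y_1,\Lambda(0,Z_1)\rangle=\hat q^TZ(1/r)\mathbf 1.\tag{3.3}$$

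*Proof.* Consider the subspace of matrices $\mathcal M$ arising from admissible triples with $Z(1/r)\mathbf 1=0$ and arbitrary symmetric $X$. A positive semidefinite element has $\Gamma\succeq0$, so infeasibility forces $\Gamma=0$. Then (3.2) gives $Z_0=Z_1=0$, and hence $X=0$.

By Lemma 3.2, an SPD matrix is orthogonal to this subspace. Its diagonal blocks agree because $X$ is free. The left side of the equation in (3.3) is therefore a linear functional vanishing whenever $Z(1/r)\mathbf 1=0$. This gives $\hat q$. ∎

Problem (3.3) is again a finite LMI problem, and we read the parameters from its solution. Extend $Y_0,Y_1$ by the classical band extension [8]:

$$Y_l=(Y_1Y_0^{-1})^lY_0,\qquad Y_{-l}=Y_l^T\qquad(l\ge0).$$

The matrix $V=Y_0^{-1/2}Y_1Y_0^{-1/2}$ has norm less than one. Hence there is $\varepsilon_0>0$ such that, on $|\zeta|=1$,

$$\sum_{l\in\mathbb Z}Y_l\zeta^l=Y_0^{1/2}(I-\zeta V)^{-1}(I-VV^T)(I-\zeta V)^{-*}Y_0^{1/2}\succeq\varepsilon_0I.$$

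It follows that $\mathcal Y=(r^{-k-k'}Y_{k-k'})_{k,k'\in\mathbb Z}$ satisfies $\mathcal Y\succeq\varepsilon_0\operatorname{diag}(r^{-2k}I)$ on finitely supported vectors.

Now let $\Gamma,Z$ be any finitely supported symmetric matrices indexed by visits, with $\Gamma_{aa'}=0$ for $i_a\ne i_{a'}$. Group the rows and columns of $\Lambda(\Gamma,Z)$ by sweep, and define symmetric arrays $\delta,\pi$ by

$$\langle\mathcal Y,\Lambda(\Gamma,Z)\rangle=\sum_{i_a=i_{a'}}\delta_{aa'}\Gamma_{aa'}+\sum_{a,a'}\pi_{aa'}Z_{aa'}.$$

Extend $\hat q$ periodically and put $q_a=r^{-2k_a}\hat q_a$. A shift by $T$ multiplies each of $\delta,\pi,q$ by $r^{-2}$.

**Lemma 3.6.** *These arrays have the following properties.*

*(a) $\delta_{aa}=0$, and $2\pi_{aa'}=q_a+q_{a'}$ for adjacent $a,a'$.*

*(b) For $K\in\mathcal K$ and any finitely supported family $\Delta_a\in\mathbb R^{n_{i_a}}$,*

$$\mathcal E:=\sum_{i_a=i_{a'}}\delta_{aa'}\Delta_a^T\Delta_{a'}+\sum_{a,a'}\pi_{aa'}\Delta_a^TK_{i_ai_{a'}}\Delta_{a'}\ge2L\varepsilon_0\sum_ar^{-2k_a}\|\Delta_a\|^2.$$

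*(c) $q_a\ne0$ and $\delta_{a^+a}<0$.*

*Proof.* For (a), compare the coefficients of each free entry of $\Gamma,Z_0,Z_1$ in (3.3). For instance, if $k_a=k+1$ and $k_{a'}=k$, the entry of $Z_1$ gives

$$2\pi_{aa'}=r^{-2k-1}(r^{-1}\hat q_a+r\hat q_{a'})=q_a+q_{a'}.$$

For (b), let $X_i$ have as columns the vectors $\Delta_a$ with $i_a=i$. Take $X=\operatorname{diag}(X_i)$, $\Gamma=X^TX$ and $Z=X^TKX$. By (2.2), $\Lambda(\Gamma,Z)\succeq0$. Thus $\mathcal E=\langle\mathcal Y,\Lambda(\Gamma,Z)\rangle$ is at least $\varepsilon_0$ times the trace of $\Lambda(\Gamma,Z)$ with weights $r^{-2k}$. The blocks $L\Gamma\pm Z$ already contribute the stated amount.

For (c), choose a unit vector $u$. Applying (a) and (b) with only $\Delta_a=u$ nonzero gives $q_au^TK_{i_ai_a}u>0$. Taking only $\Delta_{a^+}=-\Delta_a=u$ nonzero cancels the terms containing $K$ and gives $-2\delta_{a^+a}>0$. ∎

We can therefore define shift-invariant parameters by

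$$\omega_a=-\frac{q_{a^+}}{2\delta_{a^+a}},\qquad
\gamma_{aa'}=\frac{q_{a'}-2\pi_{a^+a'}}{q_{a^+}},\qquad
\eta_{aa'}=-\frac{\delta_{a^+a'}}{\delta_{a^+a}}.\tag{3.4}$$

**Theorem 3.7.** *Let Assumption 2.1 hold, and let (3.1) be infeasible at $r\in(0,1)$, as it is for every $r>\rho_*$. For every $K\in\mathcal K$ and $b=Kw^*$, the iterate $w^k$ of MGSOR with parameters (3.4) after $k\ge0$ sweeps satisfies*

$$\|w^k-w^*\|\le\frac{c_r}{L}r^k\|b\|\le c_rr^k\|w^*\|,\qquad c_r=\frac{\|\hat q\|_\infty}{2\varepsilon_0}.$$

*The parameters and $c_r$ are independent of $K$ and of the block sizes.*

*Proof.* Let $\mathcal V$ consist of the visits in sweeps $1,\dots,k$ and the first subsequent visit to each block. On the former, $\Delta_a$ is the computed correction. On the additional visit to block $i$, define $\Delta_a=w_i^*-w_i^k$. The vectors belonging to block $i$ then sum to $w_i^*$. With all sums restricted to $\mathcal V$,

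$$\sum_{a,a'}\frac{q_a+q_{a'}}2\Delta_a^TK_{i_ai_{a'}}\Delta_{a'}=\sum_aq_a\Delta_a^Tb_{i_a}.$$

In $\mathcal E$, subtract the left side and add the right side. By Lemma 3.6(a), the terms containing $K$ cancel at all adjacent pairs. Hence $\mathcal E=\sum_c\Delta_c^TR_c$, where

$$R_c=q_cb_{i_c}+\sum_{a'\prec c}(2\pi_{ca'}-q_c-q_{a'})K_{i_ci_{a'}}\Delta_{a'}+2\sum_{i_{a'}=i_c,\ t_{a'}<t_c}\delta_{ca'}\Delta_{a'}.$$

Suppose $c=a^+$ with $a\in\mathcal V$. Then $a'\prec c$ means $t_{a'}<t_a$, so $R_c$ involves only computed corrections. Solving $R_c=0$ for $\Delta_a$ gives exactly step 1 of Algorithm 2.1 with parameters (3.4). Thus $R_c=0$.

Every other $c\in\mathcal V$ is the first visit to its block. It lies in sweep 1, and $R_c=q_cb_{i_c}$. Put $\Theta^2=\sum_ar^{-2k_a}\|\Delta_a\|^2$. Lemma 3.6(b) and the Cauchy–Schwarz inequality give

$$2L\varepsilon_0\Theta^2\le\mathcal E\le r^{-2}\|\hat q\|_\infty\|b\|\,r\Theta.$$

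The additional visits lie in sweep $k+1$, so $\|w^k-w^*\|\le r^{k+1}\Theta$. The result follows. ∎

*Remark 3.1.* With $l=k_{a^+}-k_{a'}\ge0$, the coefficients $\gamma_{aa'},\eta_{aa'}$ are linear combinations of $r^{2l}$ and the entries of $(rY_1Y_0^{-1})^lY_0$. The weights depend only on the positions of $a,a'$ within their sweeps. Sums of past corrections against these sequences obey a first-order recurrence from sweep to sweep. Thus MGSOR is a stationary iteration on $w$ and a number of auxiliary vectors that depends only on $\Lambda$ and the schedule.

## 4. The optimality of MGSOR

A *sweep algorithm* receives $b$ and the block sizes. At stage $t\ge1$, for every $i\in J_t$ and every $j$, it submits at most $Q$ vectors $u\in\mathbb R^{n_j}$. It then receives the products $K_{ij}u$. Here $Q\ge1$ is any fixed number. The submissions and the final output may be arbitrary measurable functions of $b$, earlier answers and a random seed.

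The proof below hides a chain among many randomly rotated copies. Banded hard instances go back to the deterministic theory [14], and random rotations with large multiplicities are used in [2, 4].

**Theorem 4.1.** *Let Assumption 2.1 hold and let an $r$-chain exist. For all $k\ge0$, $Q\ge1$ and $\varepsilon>0$, there is a random system with $K\in\mathcal K$ and $w^*=K^{-1}b\ne0$ such that the output $\hat w$ of any sweep algorithm after $k$ sweeps satisfies*

$$\|\hat w-w^*\|\ge(r^{k+1}-\varepsilon)\|w^*\|$$

*with probability at least $1-\varepsilon$.*

*Proof.* **Step 1: a finite chain.** Let $H_n,v_n$ be the restrictions of the chain to sweeps $0,\dots,n$. Fix $K^\circ\in\mathcal K$ and put $\bar K=H_n\oplus K^\circ\in\mathcal K$. The vector $H_nv_n$ is supported in sweeps $0$ and $n$, and its part in sweep $n$ is $O(r^n)$. Let $\bar b$ be its part in sweep $0$, padded by zeros.

Theorem 3.7 with $k=0$ bounds the inverses uniformly on $\mathcal K$. Hence $\bar w:=\bar K^{-1}\bar b=v_n+O(r^n)$.

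Let $E_i$ be the $i$th block space of $\bar K$. Let $F_i(t)\subseteq E_i$ be spanned by the chain coordinates with $t_a\le t$, and put $F(t)=\bigoplus_iF_i(t)$. Then $\bar b\in F(0)$. Since $v_{a+T}=rv_a$, we can fix $n$ so large that $\bar w\ne0$ and

$$\operatorname{dist}(\bar w,F(kT))\ge(r^{k+1}-\varepsilon/2)\|\bar w\|.\tag{4.1}$$

Moreover,

$$\bar K_{ij}F_j(t-1)\subseteq F_i(t)\qquad(i\in J_t).\tag{4.2}$$

Indeed, a visit $c$ to block $i$ with $t_c>t$ has $t_{c^-}\ge t$. It is therefore not adjacent to any visit before stage $t$.

**Step 2: random rotation.** Fix a unit vector $e\in\mathbb R^d$ and independent Haar orthogonal matrices $U_i$ on $E_i\otimes\mathbb R^d$. Set

$$K_{ij}=U_i(\bar K_{ij}\otimes I_d)U_j^T,\qquad b_i=U_i(\bar b_i\otimes e).$$

Then $K\in\mathcal K$ and $w_i^*=U_i(\bar w_i\otimes e)$. Condition on the algorithm's seed. We expose the rotations gradually, maintaining a subspace $G\subseteq\mathbb R^d$, initially zero, such that after stage $t$ each $U_i$ is exposed on

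$$V_i=F_i(t)\otimes e+E_i\otimes G.$$

At $t=0$ this determines $b$.

Process the submissions of a stage one at a time. If a submitted $u$ is not in $U_jV_j$, expose $U_j^Tu$, and let $S$ be its normalized component orthogonal to $V_j$. Regard $S$ as a matrix with $\dim E_j$ rows and $d$ columns. Add its row space to $G$, and expose all $U_i$ on the enlarged spaces. Now $u\in U_jV_j$.

After all submissions of stage $t$, replace $F_i(t-1)$ by $F_i(t)$ and expose accordingly. By (4.2), the exposed data determine all answers. At the end, process the $N$ blocks of $\hat w$ as further submissions.

Each exposure evaluates some $U_i$ or $U_i^T$ at vectors determined by earlier exposures. By Haar invariance, the rotations remain conditionally independent and uniform among the orthogonal maps with the exposed restrictions. In particular, each new $S$ is conditionally uniform on the unit sphere of $V_j^\perp$.

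**Step 3: $G$ stays almost orthogonal to $e$.** The number of submissions, and hence $\dim G$, is bounded independently of $d$. Before a submission, let $e'$ be the normalized projection of $e$ on $G^\perp$, and let $F_j$ be the current coordinate space. Then

$$V_j^\perp=(F_j^\perp\otimes e')\oplus\big(E_j\otimes(G+\mathbb Re)^\perp\big).$$

Thus $S$ has the direction of $se'^T+S'$, where $s$ is standard Gaussian in $F_j^\perp$ and the rows of $S'$ are independent standard Gaussians in $(G+\mathbb Re)^\perp$. The squared norm of the projection of $e'$ on the row space of $S$ is

$$s^T(ss^T+S'S'^T)^{-1}s\le\|s\|^2/\lambda_{\min}(S'S'^T).$$

Since $S'S'^T/d\to I$, this tends to zero in probability as $d\to\infty$, uniformly in the past. Enlarging $G$ multiplies $\operatorname{dist}(e,G)^2$ by one minus this quantity. The final $G$ therefore satisfies $\operatorname{dist}(e,G)\to1$ in probability.

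Finally, $U_i^T\hat w_i\in V_i$. Projecting onto $F_i(kT)^\perp\otimes G^\perp$ in each block gives

$$\|\hat w-w^*\|\ge\operatorname{dist}(\bar w,F(kT))\,\operatorname{dist}(e,G).$$

Together with (4.1), this proves the theorem for large $d$. ∎

Let $\mathrm{Err}_k$ be the infimum, over sweep algorithms, of the supremum over $K\in\mathcal K$ and $b\ne0$ of $\mathbb E\|\hat w-w^*\|/\|w^*\|$ after $k$ sweeps. We arrive at the main result.

**Theorem 4.2.** *For every class (2.1) satisfying Assumption 2.1, every schedule and every $Q\ge1$,*

$$\rho_*^{k+1}\le\mathrm{Err}_k\le c_rr^k\quad(\rho_*<r<1),\qquad\text{so}\qquad\lim_{k\to\infty}\mathrm{Err}_k^{1/k}=\rho_*.$$

*Problem (3.1) is feasible for $0<r<\rho_*$ and infeasible for $\rho_*<r<1$, so $\rho_*$ can be found by bisection.*

*Proof.* The bounds follow from Theorems 3.7 and 4.1, letting $\varepsilon\to0$ and taking the supremum over chains. If (3.1) were infeasible at some $r<\rho_*$, Theorem 3.7 would contradict the lower bound for large $k$. Infeasibility above $\rho_*$ follows from Lemma 3.4. ∎

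## 5. Explicit convergence factors

### 5.1. Double saddle-point systems

As in [10], let $P$ be SPD, let the eigenvalues of $P^{-1}BA^{-1}B^T$ lie in $[\mu_{\min},\mu_{\max}]$ with $\mu_{\min}>0$, and let those of $D^{-1}CA^{-1}C^T$ be at most $\nu_{\max}>0$. Put $\kappa=1+\nu_{\max}$ and $\chi=\sqrt{\mu_{\max}/\mu_{\min}}$. Let $\xi$ be the larger root of

$$\xi^2-\sqrt\kappa\,(1+\chi)\,\xi+\chi=0.\tag{5.1}$$

The polynomial is negative at $\sqrt\kappa$, so $\xi>1$. Define

$$\rho=\frac{\xi-1}{\xi+1},\qquad\theta=\frac{1-\rho^2}{\sqrt\kappa},\qquad\tau=\frac{\theta\kappa}{\sqrt{\mu_{\min}\mu_{\max}}}.$$

**Theorem 5.1.** *Consider all systems (1.2) satisfying these estimates.*

*(a) With $y_{-1}=y_0$ and $z_{-1}=z_0$, the iteration*

$$\begin{aligned}
x_{k+1}&=A^{-1}(f-B^Ty_k-C^Tz_k),\\
y_{k+1}&=y_k+\tau P^{-1}(Bx_{k+1}-g)+\rho^2(y_k-y_{k-1}),\\
z_{k+1}&=z_k+\theta D^{-1}(Cx_{k+1}-Dz_k-h)+\rho^2(z_k-z_{k-1})
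\end{aligned}$$

*has error after $k$ steps at most $(2k+1)\rho^k$ times the initial error, in the norm $(y^TPy/\tau+z^TDz/\theta)^{1/2}$.*

*(b) Any deterministic or randomized algorithm that knows $B,C,D,P$ and the right-hand side, and accesses $A$ only through $k$ solves, has worst-case expected relative error at least $\rho^{k+1}$ in the norm $(y^TPy+z^TDz)^{1/2}$.*

*Proof.* Eliminate $x$ and use the variables $(P^{1/2}y,D^{1/2}z)$. The resulting matrix lies in the class

$$\mu_{\min}I\preceq K_{11}\preceq\mu_{\max}I,\qquad K_{22}\preceq\kappa I,\qquad K\succeq\operatorname{diag}(0,I),\tag{5.2}$$

which satisfies Assumption 2.1.

For (a), put $\Omega=\operatorname{diag}(\tau I,\theta I)$. The error obeys

$$e_{k+1}=((1+\rho^2)I-\Omega K)e_k-\rho^2e_{k-1}.$$

By [10, Theorem 4.1], the eigenvalues of $\Omega K$ lie between the smaller root of $\lambda^2-(\theta\kappa+\tau\mu)\lambda+\tau\theta\mu$ at $\mu=\mu_{\min}$ and its larger root at $\mu=\mu_{\max}$. Here $\tau\mu_{\min}=\theta\kappa/\chi$ and $\tau\mu_{\max}=\theta\kappa\chi$. By (5.1), these roots are $\theta\sqrt\kappa/\xi=(1-\rho)^2$ and $\theta\sqrt\kappa\,\xi=(1+\rho)^2$.

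Each eigenvalue is thus $1+\rho^2-2\rho\cos\varphi$ for a real $\varphi$. After $k$ steps its error component has been multiplied by

$$\rho^k\,\frac{\sin((k+1)\varphi)-\rho\sin(k\varphi)}{\sin\varphi},$$

interpreted by continuity at the endpoints. This has modulus at most $(2k+1)\rho^k$. Since $\Omega K$ is self-adjoint in the inner product given by $\Omega^{-1}$, (a) follows.

For (b), use the Jacobi schedule, where visits are adjacent when their stages differ by at most one. Put $p=(2-\zeta-\zeta^{-1})/4$, which lies in $[0,1]$ on the unit circle, and

$$W(\zeta)=\begin{pmatrix}\mu_{\min}(1+(\chi^2-1)p)&\sqrt{\mu_{\min}\nu_{\max}}\,(1-(1+\chi)p)\\ \sqrt{\mu_{\min}\nu_{\max}}\,(1-(1+\chi)p)&\nu_{\max}\end{pmatrix}.$$

Its determinant is $\mu_{\min}\nu_{\max}(1+\chi)^2p(1-p)$, so $W(\zeta)\succ0$ on the circle except at $\zeta=\pm1$. The block Toeplitz matrix $H$ with symbol $W+\operatorname{diag}(0,1)$ therefore has sections satisfying (5.2).

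At $\zeta=1/\rho$ we have $p=-1/(\xi^2-1)$. The determinant of the symbol, multiplied by $(\xi^2-1)^2/\mu_{\min}$, is then

$$\kappa(\xi^2-\chi^2)(\xi^2-1)-(\kappa-1)(\xi^2+\chi)^2=(\xi^2+\chi)^2-\kappa(1+\chi)^2\xi^2=0.$$

A real null vector gives a $\rho$-chain.

Apply Theorem 4.1 with $K^\circ=\operatorname{diag}(\mu_{\min},\kappa)$. Its random matrices satisfy $K-\operatorname{diag}(0,I)\succ0$, because $W$ is positive definite almost everywhere on the circle. Take

$$A=(K-\operatorname{diag}(0,I))^{-1},\quad B=(I\ \ 0),\quad C=(0\ \ I),\quad P=I,\quad D=I,$$

with $f=0$ and $(g,h)=-b$. The solution of (1.2) has $(y,z)=K^{-1}b$, and each solve with $A$ can be simulated by one Jacobi stage. This proves (b). ∎

*Remark 5.1.* The iteration in (a) is GSOR with $\omega=1$ and added momentum. Part (b) covers GSOR with any parameters, since its first update is $(1-\omega)x_k+\omega A^{-1}(f-B^Ty_k-C^Tz_k)$. The liquid crystal problem in [10] has $\mu_{\min}=\mu_{\max}=1$ and $\nu_{\max}=0.175$. For it the formulas give $\rho\approx0.201$, $\tau\approx1.040$ and $\theta\approx0.885$.

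### 5.2. Positive definite systems with $N$ blocks

Exact solves with the diagonal blocks of an SPD matrix correspond to the normalization $K_{ii}=I$. We now assume only a lower spectral bound.

**Theorem 5.2.** *Let $N\ge2$ and $0<\lambda<1$. For the class $K_{ii}=I$, $K\succeq\lambda I$ and the cyclic schedule, $\rho_*=e^{-\sigma}$, where $\sigma>0$ is the unique solution of*

$$\frac{\sinh\sigma}{\sinh(\sigma/N)}=N+\frac{2\lambda}{1-\lambda}.\tag{5.3}$$

*Proof.* Members satisfy $K\preceq NI$, so Assumption 2.1 holds. For any $\sigma>0$, put $x_j=\sigma(j-(N+1)/2)/N$ and

$$\Phi(\sigma)=\sum_{j=1}^N\sinh^2x_j=\frac12\Big(\frac{\sinh\sigma}{\sinh(\sigma/N)}-N\Big).$$

This increases strictly from $0$ to $\infty$, and (5.3) reads $\Phi(\sigma)=\lambda':=\lambda/(1-\lambda)$.

Identify visits with their stages, and let $(H,v)$ be an $e^{-\sigma}$-chain. The matrix $G=(H-\lambda I)/(1-\lambda)$ is positive semidefinite with unit diagonal, and $Gv=-\lambda'v$. Adjacency and the condition $K_{ii}=I$ give $G_{tt'}=0$ for $|t-t'|\ge N$. Extend $G$ and $v$ by zero to all integers. The sequence $u_t=e^{\sigma t/N}v_t$ has period $N$. Define

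$$g_l=\sum_{t=1}^Nu_tG_{t,t+l}u_{t+l}=g_{-l},\qquad g_0=\sum_{t=1}^Nu_t^2>0.$$

Multiplying $(Gv)_t=-\lambda'v_t$ by $e^{2\sigma t/N}v_t$ and summing over a period gives $\sum_lg_l\cosh(\sigma l/N)=-\lambda'g_0$.

For $|\zeta|=1$, evaluate the Hermitian form of $G$ at $(u_t\zeta^t)_{1\le t\le nN}$, divide by $n$, and let $n\to\infty$. This shows $\sum_lg_l\zeta^l\ge0$. By Lemma 3.1, the sum equals $|\sum_{j=1}^Nf_j\zeta^j|^2$ with $\sum_j|f_j|^2=g_0$. Consequently,

$$\sum_lg_l\cosh(\sigma l/N)=\Big|\sum_jf_j\cosh x_j\Big|^2-\Big|\sum_jf_j\sinh x_j\Big|^2\ge-g_0\Phi(\sigma).\tag{5.4}$$

Every chain therefore has $\Phi(\sigma)\ge\lambda'$.

Conversely, let $\Phi(\sigma)=\lambda'$. Put $f_j=\sinh x_j/\sqrt{\lambda'}$ for $1\le j\le N$, and $f_j=0$ otherwise. The Toeplitz matrix $G_{t,t+l}=\sum_jf_jf_{j+l}$ is positive semidefinite, has unit diagonal, and vanishes for $|l|\ge N$. Since $\sum_jf_j\cosh x_j=0$, the identity in (5.4) gives $Gv=-\lambda'v$ for $v_t=e^{-\sigma t/N}$. Thus $H=\lambda I+(1-\lambda)G$ and $v$ form an $e^{-\sigma}$-chain. ∎

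*Remark 5.2.* Let $\omega_b=2/(1+\sqrt{1-(1-\lambda)^2})$. For $N=2$, (5.3) gives Young's factor $\omega_b-1$. For $N=3$ it gives $(\omega_b-1)^{3/4}$. For fixed $N$ and $\lambda\to0$, we have $\sigma\sim\sqrt{12N\lambda/(N^2-1)}$.

### 5.3. Sparse systems in any ordering

Let $\mathcal G$ be a simple graph on $\{1,\dots,N\}$ with at least one edge, and let $0<\beta<1$. Consider the class

$$K_{ii}=I,\qquad K_{ij}=0\ \text{ for distinct nonneighbors }i,j,\qquad\|K-I\|\le\beta.\tag{5.5}$$

Its Chebyshev factor is $\rho_0=\beta/(1+\sqrt{1-\beta^2})$.

Join two visits when they are adjacent and their blocks are neighbors in $\mathcal G$. Let $s$ be the infimum of $n/d$ over walks of $n$ steps from a visit $a$ to $a+dT$, with $d\ge1$. Such walks exist, since one can move repeatedly to the next visit of the other endpoint of an edge.

**Theorem 5.3.** *For the class (5.5) and any schedule, $\rho_*=\rho_0^{\,s}$.*

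*Proof.* Modulo shifts, the visits form a finite multigraph on $m$ vertices. Each closed walk splits into simple cycles, where cycles of length two are allowed, so $s$ is attained on a simple cycle. Any walk splits into such cycles and a path of fewer than $m$ steps. Hence a walk of $n$ steps changes the sweep index by at most $n/s+m$.

Let $(H,v)$ be an $r$-chain, with $v_a\ne0$. We use the polynomial argument of Demko, Moss and Smith [3]. The banded matrix $J=I-H$ satisfies $Jv=v$ and has norm at most $\beta$ on $\ell^2$. Let $p_n$ be the Chebyshev polynomial of degree $n$. The entries of $p_n(J/\beta)$ have modulus at most one and vanish between visits more than $n$ steps apart. Therefore

$$\tfrac12\rho_0^{-n}|v_a|\le p_n(1/\beta)|v_a|\le\sum_{k_{a'}\ge k_a-n/s-m}|v_{a'}|=O(r^{-n/s}).$$

Letting $n\to\infty$ gives $r\le\rho_0^{\,s}$.

Conversely, let $a_0,\dots,a_n=a_0+dT$ lift a minimizing simple cycle. The visits $a_j+kT$, with $0\le j<n$ and $k\in\mathbb Z$, are distinct. Let $\Pi$ be the permutation $a_j+kT\mapsto a_{j+1}+kT$ of these visits. The sections of $H=I-\frac\beta2(\Pi+\Pi^T)$ satisfy (5.5).

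Put $r=\rho_0^{n/d}$ and $v_{a_j+kT}=\rho_0^jr^k$. Each step of $\Pi$ multiplies the value of $v$ by $\rho_0$. Since $\frac\beta2(\rho_0+\rho_0^{-1})=1$, we have $Hv=0$, and $(H,v)$ is a $\rho_0^{\,s}$-chain. ∎

The circular chromatic number $\chi_c(\mathcal G)$ is the least circumference of a circle on which the vertices can be placed with neighbors at distance at least one. A step $j\to i$ in $\mathcal G$ is a *descent* if $i<j$.

**Corollary 5.4.** *For the class (5.5) and the cyclic schedule, $s$ is the minimum of length divided by number of descents over the cycles of $\mathcal G$, taken in either direction. An edge traversed both ways counts as a cycle. The smallest factor over all numberings of the blocks is*

$$\rho_0^{\,\chi_c(\mathcal G)/(\chi_c(\mathcal G)-1)}.$$

*Proof.* A visit to $j$ is adjacent precisely to the preceding and following visits to each $i\ne j$. The following visit lies in the next sweep exactly when $i<j$. This proves the first claim.

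For a cycle $\mathcal C$, let $|\mathcal C^\pm|$ count its edges in the two directions of an orientation. Goddyn, Tarsi and Zhang [9] proved that $\chi_c$ is the minimum, over acyclic orientations, of $\max_{\mathcal C}|\mathcal C|/\min(|\mathcal C^+|,|\mathcal C^-|)$, with value 2 for forests. Acyclic orientations are exactly those induced by numberings. Since

$$\frac1s=1-\min_{\mathcal C}\frac{\min(|\mathcal C^+|,|\mathcal C^-|)}{|\mathcal C|},$$

the largest value of $s$ is $\chi_c/(\chi_c-1)$. ∎

*Remark 5.3.* The Jacobi schedule has $s=1$. A cyclic schedule has $s=2$ exactly when every cycle has equally many ascents and descents, which is consistent ordering. In that case $\rho_*=\rho_0^2$ is Young's factor. The best numbering gives $s=N/(N-1)$ for a complete graph and $s=(2n+1)/(n+1)$ for a cycle of length $2n+1$.

## 6. Conclusions

For bounded LMI classes of nonsingular symmetric block matrices, one semidefinite program determines the optimal factor of any periodic schedule. Its solutions give systems that are hard for every sweep algorithm, and its infeasibility certificates give stationary overrelaxation methods. On such classes, adaptivity, randomization and unbounded memory do not improve the worst-case factor for a given schedule.

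The results have limits. In general we achieve each factor above $\rho_*$, with a constant that may grow as $r\downarrow\rho_*$, although Theorem 5.1 attains the factor itself. The lower bound requires large blocks, the estimates must be known, and the treatment of (1.2) uses exact solves with $A$. We have not run numerical experiments or analyzed rounding errors.
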